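# Minimax tail probabilities for the integrated squared error of derivative estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the smallest worst-case probability, over all estimators, that the weighted integrated squared error for a derivative of a regression function in a Sobolev ball exceeds a bound $r$. The errors are Gaussian with known variance function, and the design is conditioned on. Let $I=I(r)$ be the best Chernoff exponent of a linear estimator. For every sample size, design and bounded weight, and every $r$ between the linear minimax risk and the worst-case error of the zero estimator, the minimax probability lies between $c(1+I)^{-3}e^{-I}$ and $1-\Phi(\sqrt{2I})$, where $c$ is an absolute constant. The same holds for any ellipsoid and compact linear target in a Gaussian linear model, with no diagonal structure. For quasi-uniform designs, under mild bounds on the weight and the variance function, the ratio of the minimax probability to $1-\Phi(\sqrt{2I})$ tends to one as long as $I=o(n^{1/(2s+1)}/\log^2n)$, where $s$ is the smoothness.

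*Key words:* confidence ball, derivative estimation, Gaussian quadratic forms, integrated squared error, minimax quantile, moderate deviations, nonparametric regression

## 1 Introduction

The fluctuations of the integrated squared error are well understood for particular estimators. Bickel and Rosenblatt (1973) and Hall (1984a) prove central limit theorems for kernel density estimates, and Hall (1984b) does so for kernel regression. Birke (2006) treats the first two derivatives of the Nadaraya-Watson estimate and finds fluctuations of order $1/(nh^{2k+1/2})$ for the $k$-th derivative at bandwidth $h$. Such theorems give the probability that the error of one method exceeds a bound. They do not say how small this probability can be made by a better method.

For the mean of the error the corresponding question was answered by Pinsker (1980), who showed that linear estimators are asymptotically minimax over ellipsoids. Nussbaum (1985) covers regression, Efromovich (1998) covers derivatives, and Allard (2025) studies remainder terms. These results use a basis in which the observations, the function class and the loss are diagonal, at least asymptotically. With a general design, variance function and weight no such basis exists. For problems without diagonal structure Juditsky and Nemirovski (2018) prove that linear estimators minimise the mean error up to a multiplicative factor.

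Less is known about the tail. Donoho (1994) treats real-valued linear functionals, and Puhalskii and Spokoiny (1998) develop logarithmic asymptotics for minimax large deviation probabilities. El Hanchi, Maddison and Erdogdu (2024) obtain exact minimax quantiles for unrestricted linear models. Ma, Verchand and Samworth (2024) determine minimax quantiles in many models up to constant factors. A constant factor in the quantile is, however, far larger than the fluctuations in the central limit theorems above.

Here the minimax tail probability itself is studied, for Gaussian errors with known variances and conditionally on the design. Theorem 1 determines it up to a factor which is polynomial in its logarithm. This bound is non-asymptotic, has absolute constants and requires no commutativity of the operators involved. Theorem 2 determines it up to a factor $1+o(1)$ for quasi-uniform designs with non-degenerate weight and variance function. Its range extends from the scale of the central limit theorem to probabilities $\exp\{-o(n^{1/(2s+1)}/\log^2n)\}$. In this range a linear estimator, which depends on the error bound, cannot be improved by any fixed factor in probability.

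Several ingredients have a history. Minimising a log-determinant under a norm constraint comes from risk-sensitive control (Glover and Doyle, 1988). Restricting a Gaussian prior to the ellipsoid is Pinsker's device. The change of measure is of the kind used for the sphere-packing bound (Shannon, 1959) and by Merhav (2017) for exponential moments of estimation errors. The upper bound uses an inequality of Gozlan, Madiman, Roberto and Samson (2019). Commutativity is avoided by a small ball estimate for two arbitrary Gaussian quadratic forms, which we derive from a convexity theorem of Brickman (1961).

## 2 Minimax tail probabilities of the integrated squared error

Consider the model
$$Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n,$$
with $X_i\in[0,1]$, a known function $\sigma>0$ and independent standard normal errors. All probabilities are conditional on the design. Fix integers $0\le k<s$, a radius $\rho>0$ and a bounded weight $w\ge0$. The function $m$ lies in the ball $\int m^2+\int (m^{(s)})^2\le\rho^2$, and the error of an estimator $\hat g$ of $m^{(k)}$ is
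$$\int_0^1\big(\hat g(x)-m^{(k)}(x)\big)^2w(x)\,dx .$$

This is a special case of the following problem. Let $\mathcal H,\mathcal G$ be separable Hilbert spaces, $T:\mathcal H\to\mathbb R^n$ a bounded operator and $S:\mathcal H\to\mathcal G$ a compact operator. We observe
$$Z=Tu+\xi,\qquad \xi\sim\mathcal N(0,1_n),\qquad \|u\|\le1,\tag{1}$$
and estimate $Su$. In the regression model $u=m$, the norm is the Sobolev norm divided by $\rho$, $Tm=(m(X_i)/\sigma(X_i))_i$, $Sm=m^{(k)}$ and $\mathcal G=L^2(w)$. Define
$$p(r)=\inf_{\hat S}\sup_{\|u\|\le1}P_u\big(\|\hat S-Su\|^2>r\big),\qquad q(\delta)=\inf\{r:p(r)\le\delta\},$$
where $\hat S$ ranges over all estimators. Thus $q(\delta)$ is the smallest squared radius of a fixed-size confidence ball of level $1-\delta$. The zero estimator gives $p(r)=0$ for $r\ge\|S\|^2$.

For a linear map $\Lambda:\mathbb R^n\to\mathcal G$ and $\beta>0$ with $2\beta\|\Lambda\|^2<1$, a Gaussian integral gives
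$$\log E_u\exp\big(\beta\|\Lambda Z-Su\|^2\big)=D+\langle u,Ku\rangle,\tag{2}$$
where
$$D=-\tfrac12\log\det(1-2\beta\Lambda^*\Lambda),\qquad K=\beta(\Lambda T-S)^*(1-2\beta\Lambda\Lambda^*)^{-1}(\Lambda T-S).$$
The best Chernoff exponent of linear estimators and the linear minimax risk are
$$I(r)=\sup_{\beta,\Lambda}\{\beta r-D-\|K\|\},\qquad R=\inf_\Lambda\{\operatorname{tr}\Lambda^*\Lambda+\|\Lambda T-S\|^2\}.$$
The function $I$ is convex, nonnegative and nondecreasing. It is positive exactly for $r>R$, because $(D+\|K\|)/\beta$ is at least $\operatorname{tr}\Lambda^*\Lambda+\|\Lambda T-S\|^2$ and tends to this value as $\beta\to0$. Write $\bar\Phi=1-\Phi$ for the standard normal tail.

**Theorem 1** *There is an absolute constant $c>0$ such that in every model (1) and for all $0<r<\|S\|^2$ the exponent $I(r)$ is finite and*
$$p(r)\ge c\,(1+I(r))^{-3}e^{-I(r)} .$$
*If in addition $r>R$, a linear estimator satisfies*
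$$p(r)\le\sup_{\|u\|\le1}P_u\big(\|\Lambda Z-Su\|^2>r\big)\le\bar\Phi\big(\sqrt{2I(r)}\big).$$

In this generality the two bounds cannot agree up to a constant. Let $S$ and $T$ both be multiplication by $t$ on $\mathbb R$. Then $p(r)\le2\bar\Phi(\sqrt r)$, while $I(r)\to(r-1-\log r)/2$ as $t\to\infty$ for $r>1$. For large $r$ the ratio $p/\bar\Phi(\sqrt{2I})$ is therefore of order at most $I^{-1/2}$.

To pass to quantiles, put $\bar q(x)=\inf_{\beta,\Lambda}(x+D+\|K\|)/\beta$. Maximising over $\xi$ shows that $\|K\|\le\nu$ is equivalent to
$$\beta\|\Lambda\xi+(\Lambda T-S)u\|^2\le\tfrac12|\xi|^2+\nu\|u\|^2\quad\text{for all }\xi,u.\tag{3}$$
With $\gamma=1/(2\beta)$ and $\mu=\nu/\beta$, the number $\bar q(x)$ is thus the value of the convex programme
$$\text{minimise }\ \mu+2\gamma x-\gamma\log\det(1-\Lambda^*\Lambda/\gamma)\quad\text{subject to}\quad\|\Lambda\xi+(\Lambda T-S)u\|^2\le\gamma|\xi|^2+\mu\|u\|^2\ \ \forall\,\xi,u .$$
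At $x=0$ the value is $R$. Without the determinant this is the programme of optimal recovery under deterministic noise $|\xi|^2\le2x$ (Melkman and Micchelli, 1979). Let $z_\delta=\bar\Phi^{-1}(\delta)$.

**Corollary 1** *There is an absolute constant $C$ with the following property. Let $\delta<1/2$, $x=\log(1/\delta)$ and $x'=x-3\log(1+x)-C>0$. Then in every model (1)*
$$\bar q(x')\le q(\delta)\le\bar q(z_\delta^2/2)\le\bar q(x),\qquad\text{and}\qquad q(\delta)-R\ge\frac{x'}{x}\,\big(\bar q(x)-R\big).$$

So linear estimators are asymptotically minimax as $\delta\to0$, uniformly over all models (1), and this holds even for the excess of the quantile over $R$. No large sample is needed.

We return to the regression model and make the following assumption.

**(A)** The function $\sigma$ is bounded and bounded away from zero. The weight $w$ is bounded away from zero on some interval. There are constants $c_1,c_2>0$ such that, for large $n$, every interval $\Delta\subset[0,1]$ of length at least $n^{-1/2}$ contains between $c_1n|\Delta|$ and $c_2n|\Delta|$ design points.

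The last condition holds almost surely for an i.i.d. design whose density is bounded and bounded away from zero. No smoothness of $\sigma$, $w$ or the design density is required. Put $h=n^{-1/(2s+1)}$.

**Theorem 2** *Assume (A) and let $x_n=o\big(1/(h\log^2n)\big)$ be a positive sequence. Then*
$$\sup_{r:\ 0<I(r)\le x_n}\left|\frac{p(r)}{\bar\Phi\big(\sqrt{2I(r)}\big)}-1\right|\longrightarrow0 .$$
*Uniformly in the same range, $\sqrt{I(r)}$ lies between two positive multiples of $nh^{2k+1/2}(r-R)$.*

**Corollary 2** *Assume (A), $\delta_n\le\delta_0<1/2$ and $\log(1/\delta_n)=o\big(1/(h\log^2n)\big)$. Then for some $\epsilon_n\to0$*
$$\bar q(z_{\delta_n}^2/2-\epsilon_n)\le q(\delta_n)\le\bar q(z_{\delta_n}^2/2),$$
*and $nh^{2k+1/2}\,(q(\delta_n)-R)/z_{\delta_n}$ is bounded away from zero and infinity.*

For fixed $t>0$, Theorem 2 gives $p(\bar q(t^2/2))\to1-\Phi(t)$. This is a central limit theorem for the upper tail of the best attainable integrated squared error. Corollary 2 shows that the normalisation $nh^{2k+1/2}$, which Birke (2006) found for kernel estimates, is also the minimax one. Beyond the range of Theorem 2 we only prove the bounds of Theorem 1.

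## Appendix: Proofs

Throughout, $g$ is a finite-dimensional standard normal vector and $\operatorname{sd}$ denotes the standard deviation. The letters $c,C$ denote positive constants which may change from line to line. They are absolute in the proof of Theorem 1.

### Proof of Theorem 1

We begin with three lemmas on Gaussian vectors. The first is due to Gozlan et al. (2019), and we include its short proof.

**Lemma 1** *If $f$ is convex and $Ee^{f(g)}=1$, then $P(f(g)>x)\le\bar\Phi(\sqrt{2x})$ for all $x>0$.*

**Proof.** We may assume that $f$ is not constant. By the inequality of Ehrhard (1983), $G(y)=\Phi^{-1}(P(f(g)\le y))$ is concave. It is finite for $y>0$ and tends to infinity. Hence $G(y)\le G(x)+(y-x)/b$ for some $b>0$ and all $y$. This means that $f(g)$ stochastically dominates $x+b(N-G(x))$ with $N$ standard normal. Therefore $1\ge\exp(x-bG(x)+b^2/2)$, and $G(x)\ge x/b+b/2\ge\sqrt{2x}$. $\square$

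**Lemma 2** *There are absolute constants $c,C_0>0$ such that, for any quadratic forms $Q_1,Q_2$ in $g$ and any nonnegative quadratic form $Q_3$ in $g$,*
$$P\big(|Q_1-EQ_1|\le1,\ |Q_2-EQ_2|\le1,\ Q_3\le C_0EQ_3\big)\ge\frac{c}{(1+\operatorname{sd}Q_1)(1+\operatorname{sd}Q_2)} .$$

**Proof.** (i) A nonzero centred Gaussian quadratic form $W$ satisfies $EW^4\le15(EW^2)^2$. Hölder's inequality gives
$$P(W>0)\ge\frac{(EW^2)^2}{4EW^4}\ge\frac1{60}.\tag{4}$$
Let $g^1,g^2,\dots$ be independent copies of $g$ and put $\zeta_i=(Q_j(g^i)-EQ_j)_{j=1,2}$. We claim that $0\in\operatorname{conv}(\zeta_1,\zeta_2,\zeta_3)$ with probability at least an absolute constant $c_0>0$.

If $\zeta_1$ has singular covariance, it takes values in a line through $0$, and the claim follows from (4). Otherwise, (4) shows that each open half-plane bounded by a line through $0$ has probability at least $1/60$. If $0\notin\operatorname{conv}(\zeta_1,\dots,\zeta_{500})$, then for some $i$ all points lie on or to the left of the directed line from $0$ through $\zeta_i$. This has probability at most $500(59/60)^{499}<1/2$. Carathéodory's theorem gives the claim with $c_0=1/\big(2\binom{500}{3}\big)$.

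(ii) For $t\in\mathbb R^3$ put $g_t=\sum_{i=1}^3t_ig^i$ and $M_j(t)=Q_j(g_t)-|t|^2EQ_j$, $j=1,2$. Each $M_j$ is a quadratic form on $\mathbb R^3$, and its expected squared Hilbert-Schmidt norm is $6\operatorname{Var}Q_j$. By (i) and Markov's inequality, with probability at least $c_0/2$ we have simultaneously
$$0\in\operatorname{conv}(\zeta_1,\zeta_2,\zeta_3),\qquad\|M_j\|\le C\operatorname{sd}Q_j\ \ (j=1,2),\qquad\sum_{i=1}^3Q_3(g^i)\le C_0EQ_3 .$$
On this event $Q_3(g_t)\le C_0EQ_3$ for all $|t|=1$, by the Cauchy-Schwarz inequality.

Brickman (1961) proved that the image of the unit sphere of $\mathbb R^3$ under a pair of real quadratic forms is convex. The image under $(M_1,M_2)$ contains $\zeta_1,\zeta_2,\zeta_3$. So there is a unit vector $t_0$ with $M_1(t_0)=M_2(t_0)=0$.

Put $\omega_j=1/(C(1+\operatorname{sd}Q_j))\le1$ and $N_j=\omega_jM_j$, so that $\|N_j\|\le1$. For every unit vector $t$, $g_t$ is standard normal. By Fubini's theorem it suffices to show that the set of unit vectors with $|N_j(t)|\le\omega_j$, $j=1,2$, has area at least $c\,\omega_1\omega_2$.

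(iii) Suppose $\omega_1\le\omega_2$, and put $\omega=\omega_1/3$ and $l=\omega_2/3$. Consider the points $t_0+y$ with $y\perp t_0$ and $|y|\le l$. Radial projection to the sphere decreases $|N_j|$ and changes areas by a bounded factor. On this disc $|N_2(t_0+y)|\le3|y|\le\omega_2$. Moreover $N_1(t_0+y)=\langle b,y\rangle+N_1(y)$ with $b\perp t_0$ and $|b|\le2$.

If $|b|\le\sqrt\omega$, then $|N_1(t_0+y)|\le\omega$ for $|y|\le\min(l,\sqrt\omega/2)$. This disc has area at least $c\,\omega l$.

If $|b|>\sqrt\omega$, put $l_0=\min(l,|b|)$. On each circle $|y|=l'\le l_0$ the function $N_1(t_0+y)$ has a zero, since it is nonnegative at $y=l'b/|b|$ and nonpositive at the opposite point. Its gradient there has norm at most $3|b|$. So the circle contains an arc of length $\min(l',\omega/(3|b|))$ on which $|N_1|\le\omega$. Integration over $l'\in[l_0/2,l_0]$ gives an area of at least $c\min(l_0^2,\,l_0\omega/|b|)\ge c\,\omega l$. $\square$

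**Lemma 3** *If $W=\sum_i\alpha_ig_i^2$ with $\alpha_i\ge0$, then $P(|W-EW|\le t)\le Ct/\operatorname{sd}W$ for all $t>0$.*

**Proof.** Order the weights decreasingly and put $A_1=\sum_{i\ge1}\alpha_i^2$ and $A_2=\sum_{i\ge2}\alpha_i^2$. By Theorem 1 of Bobkov, Naumov and Ulyanov (2020), the density of $W$ is at most $2(A_1A_2)^{-1/4}$. This settles the case $A_2\ge A_1/2$.

Otherwise $\alpha_1^2\ge A_1/2$, and we may assume $t\le\alpha_1/4$. The part of the event on which $g_1^2\ge1/4$ has probability at most $Ct/\alpha_1$, as one sees by conditioning on the other coordinates. On the remaining part $W'=\sum_{i\ge2}\alpha_i(g_i^2-1)\ge\alpha_1/2$, which is impossible if $A_2=0$.

For $A_2>0$ tilt the law by $e^{\theta W'}$ with $\theta=1/(4\sqrt{A_2})$. We have $Ee^{\theta W'}\le e^{1/8}$. Under the tilted law $W$ is a weighted chi-square sum with larger weights, so the density bound persists. With $y=\alpha_1/\sqrt{A_2}$, the remaining part has probability at most
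$$Ce^{-y/8}\,t\,(A_1A_2)^{-1/4}\le Ce^{-y/8}\sqrt y\,t/\alpha_1\le Ct/\alpha_1.\qquad\square$$

Next we show that $I(r)<\infty$ for $r<\|S\|^2$. Choose $\|u\|\le1$ with $\|Su\|^2>r$. No point is within distance $\sqrt r$ of both $Su$ and $-Su$, so $p(r)\ge\bar\Phi(|Tu|)>0$. On the other hand $p(r)\le e^{-I(r)}$ by (2) and Markov's inequality.

The following lemma constructs a least favourable prior together with a least favourable distortion of the noise.

**Lemma 4** *Let $0<r<\|S\|^2$. Let $a>0$, or let $a=0$ and $r>R$. There are $\beta,\nu>0$, a map $\Lambda$ with $2\beta\|\Lambda\|^2<1$ and $\|K\|\le\nu$, and a nonnegative operator $\Sigma$ of finite rank with $K\Sigma=\nu\Sigma$, which have the following properties.*

*Let $P$ be the law under which $u\sim\mathcal N(0,\Sigma)$ and $\xi\sim\mathcal N(0,1_n)$ are independent, and put*
$$\ell=\beta\|\Lambda Z-Su\|^2-\nu\|u\|^2-D,\qquad d\tilde P=e^{\ell}\,dP .$$
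*Then $\tilde P$ is a centred nondegenerate Gaussian law on $\operatorname{range}(\Sigma)\times\mathbb R^n$, and $u$ has the same law under $P$ and $\tilde P$. With $v=\tilde E[u\mid Z]$ and $\eta=u-v$,*
$$Sv=\Lambda Z,\qquad\tilde E\,\nu\|u\|^2=\nu-a,\qquad\tilde E\,\beta\|S\eta\|^2=\beta r+a,\qquad\tilde E\ell\le I(r)+2a.\tag{5}$$
*If $a=0$, then $\tilde E\ell=\beta r-D-\nu=I(r)$.*

**Proof.** We maximise $F=\beta r-\nu-D+a\log\beta+a\log\nu$ subject to $\|K\|\le\nu$. The logarithms are omitted if $a=0$.

(i) *Existence.* Fix $r'\in(r,\|S\|^2)$. At a feasible point, $\beta r-\nu-D$ is at most $I(r')-\beta(r'-r)$ and at most $\beta r-\nu$. A convex combination of these bounds is at most $I(r')-c'(\beta+\nu)$ for some $c'>0$. Along a maximising sequence $\beta$ and $\nu$ are therefore bounded. If $a>0$, both stay away from zero. If $a=0$, then $\beta$ stays away from zero because $I(r)>0$.

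Hence $\Lambda$ is bounded as well. Pass to a subsequence along which $\beta,\nu$ converge and $\Lambda$ converges weakly. Constraint (3) is preserved, and $D=\log Ee^{\beta\|\Lambda\xi\|^2}$ is lower semicontinuous by Fatou's lemma. So the maximum is attained.

We have $\nu>0$ also for $a=0$. Otherwise $S=\Lambda T$, and replacing $\Lambda$ by $(1-t)\Lambda$ would lower $D$ by an amount of order $t$ while raising $\|K\|$ by only $O(t^2)$.

(ii) *Multipliers.* Since $K$ is compact, $\mathcal H_0=\ker(\nu-K)$ is finite-dimensional and $\nu-K$ is bounded below on its orthogonal complement. Consider a direction in $(\beta,\nu,\Lambda)$ along which $dF>0$ and $d(\nu-K)$ is positive definite on $\mathcal H_0$. A small step in this direction would be feasible and would increase $F$, so no such direction exists.

By the separation theorem there are $t\ge0$ and $\Sigma\ge0$ on $\mathcal H_0$, not both zero, with $t\,dF+\operatorname{tr}\Sigma\,d(\nu-K)=0$. The $\nu$-component reads $\operatorname{tr}\Sigma=t(1-a/\nu)$. Hence $t>0$, and we take $t=1$. The other components are
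$$\partial_\beta(D+\operatorname{tr}\Sigma K)=r+a/\beta,\qquad\partial_\Lambda(D+\operatorname{tr}\Sigma K)=0 ,\tag{6}$$
with $\Sigma$ held fixed.

(iii) *The tilted law.* On the range of $\Sigma$ we have $\langle u,Ku\rangle=\nu\|u\|^2$, so $E[e^\ell\mid u]=1$ by (2). This shows that $\tilde P$ is a probability measure with the same law of $u$. It is Gaussian because $\ell$ is a quadratic form plus a constant.

Differentiate (2) and average over $u$. Then (6) says that $\tilde E\|\Lambda Z-Su\|^2=r+a/\beta$, and that $Su-\Lambda Z$ is uncorrelated with $Z$ under $\tilde P$. The latter gives $Sv=\Lambda Z$. Finally $\tilde E\ell=\beta r-\nu-D+2a$, and the remaining assertions follow. $\square$

The proof of Theorem 1 now has four parts. Write $I=I(r)$.

(i) *Upper bound.* Apply Lemma 4 with $a=0$ and let $\|u\|\le1$. The function
$$f(\xi)=\beta\|\Lambda(Tu+\xi)-Su\|^2-D-\langle u,Ku\rangle$$
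is convex with $Ee^{f(\xi)}=1$. An error larger than $r$ implies $f(\xi)>\beta r-D-\nu=I$. Lemma 1 gives the bound.

(ii) *Decomposition of $\ell$.* For the lower bound apply Lemma 4 with $a=4+\sqrt{C_0}$. Under $\tilde P$ the vectors $Z$ and $\eta$ are independent, and $v$ is linear in $Z$. Define
$$U_1=\nu\|\eta\|^2,\qquad U_2=\beta\|S\eta\|^2-\nu\|\eta\|^2,\qquad U_3=\nu\|v\|^2,\qquad U_4=2\nu\langle v,\eta\rangle .$$
Then
$$\nu\|u\|^2=U_1+U_3+U_4,\qquad\beta\|S\eta\|^2=U_1+U_2,\qquad\ell=U_2-U_3-U_4-D .$$
In the first and the last of these sums the terms are uncorrelated.

Choose linear coordinates $g=(g_Z,g_\eta)$ for $(Z,\eta)$ which are standard normal under $\tilde P$. Let $\Omega>0$ be the precision matrix of $g$ under $P$, with eigenvalues $\lambda_i$. Then
$$\ell=\tfrac12\langle g,(\Omega-1)g\rangle-\tfrac12\log\det\Omega .$$
Setting $g_\eta=0$ shows that $U_3=\langle g_Z,Ag_Z\rangle$ with $0\le A\le1/2$.

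With $\phi_i=\lambda_i-1-\log\lambda_i$ we have $\tilde E\ell=\frac12\sum\phi_i$ and $\operatorname{Var}\ell=\frac12\sum(\lambda_i-1)^2$. The elementary bound $(\lambda_i-1)^2\le2\phi_i\max(1,\lambda_i)$ implies $(\lambda_i-1)^2\le4\phi_i+4\phi_i^2$. Hence $\operatorname{Var}\ell\le4\tilde E\ell+8(\tilde E\ell)^2$, and by (5)
$$\operatorname{sd}U_j\le C(1+I),\quad j=2,3,4,\qquad\qquad\operatorname{sd}U_1\le\operatorname{sd}(\nu\|u\|^2).\tag{7}$$

(iii) *An event on which all four forms are close to their means.* Let $\mathcal E$ be the event
$$|U_1-\tilde EU_1|\le1,\qquad|U_2-\tilde EU_2|\le1,\qquad|U_3-\tilde EU_3|\le2+\sqrt{C_0},\qquad|U_4|\le1 .$$
Given $\eta$, write $U_4=b(\eta)\langle e,g_Z\rangle$ with $b(\eta)\ge0$ and a unit vector $e=e(\eta)$. Then $b^2$ is a nonnegative quadratic form in $\eta$ with mean $\operatorname{Var}U_4$. Apply Lemma 2 to $U_1,U_2,b^2$ and use (7). The first two conditions of $\mathcal E$ and the bound $b\le C(1+I)$ hold together with probability at least $c/\{(1+\operatorname{sd}U_1)(1+I)\}$.

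Fix such an $\eta$ and write $g_Z=g_0e+g'$ with $g'\perp e$. Then
$$U_3-\tilde EU_3=(g_0^2-1)\langle e,Ae\rangle+2g_0\langle Ae,g'\rangle+\big(\langle g',Ag'\rangle-E\langle g',Ag'\rangle\big).$$
Apply Lemma 2 to the forms $\langle g',Ag'\rangle$, $0$ and $\langle Ae,g'\rangle^2$. With probability at least $c/(1+I)$ the last bracket is at most $1$ in modulus and $\langle Ae,g'\rangle^2\le C_0/4$. Independently, $|g_0|\le1/(1+b)$ with probability at least $c/(1+I)$. These events imply the last two conditions of $\mathcal E$. Therefore
$$\tilde P(\mathcal E)\ge\frac{c}{(1+\operatorname{sd}U_1)(1+I)^3}.\tag{8}$$

(iv) *Conclusion.* Let $\mathcal S=\{u:\nu-2a\le\nu\|u\|^2\le\nu\}$, which is a subset of the unit ball. By (5), on $\mathcal E$ we have
$$u\in\mathcal S,\qquad\|S\eta\|^2>r,\qquad\ell\le I+3a .$$
Take any estimator $\hat S$, and let $\mathcal F$ be the event $\|\hat S(Z)-Su\|^2>r$. The reflection $(Z,\eta)\mapsto(Z,-\eta)$ preserves $\tilde P$ and $\mathcal E$ and does not change the estimate. On $\mathcal E$ the two targets $Sv\pm S\eta$ are more than $2\sqrt r$ apart, so at least one of the two reflected points belongs to $\mathcal F$. Thus $\tilde P(\mathcal F\cap\mathcal E)\ge\tilde P(\mathcal E)/2$, and
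$$\sup_{\|u\|\le1}P_u(\mathcal F)\ge P(\mathcal F\mid u\in\mathcal S)\ge\frac{\tilde E[e^{-\ell};\mathcal F\cap\mathcal E]}{P(u\in\mathcal S)}\ge\frac{e^{-I-3a}\,\tilde P(\mathcal E)}{2P(u\in\mathcal S)} .$$
By Lemma 3 and (7), $P(u\in\mathcal S)\le C/(1+\operatorname{sd}U_1)$. This cancels the first factor in the denominator of (8) and proves the theorem. $\square$

### Proof of Corollary 1

If $r>\bar q(z_\delta^2/2)$, some pair $(\beta,\Lambda)$ satisfies $\beta r-D-\|K\|>z_\delta^2/2$. Part (i) of the preceding proof gives $p(r)\le\delta$. Also $z_\delta^2/2\le x$.

If $0<r<\bar q(x')$, then $r<\|S\|^2$ and $I(r)\le x'$. Theorem 1 gives $p(r)\ge c(1+x)^{-3}e^{-x'}=ce^C\delta$, which exceeds $\delta$ for large $C$. The last assertion holds because $\bar q$ is concave with $\bar q(0)=R$. $\square$

### Proof of Theorem 2

We first prove a version for the general model. Throughout, $\beta,\nu,\Lambda,\Sigma$ are given by Lemma 4 with $a=0$, and $I=I(r)$.

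**Theorem 3** *Consider a sequence of models (1) and of bounds $r<\|S\|^2$ such that $I$ is bounded away from zero. Suppose that*
$$2\beta\|Su\|^2\le\tau|Tu|^2+\nu\|u\|^2\quad\text{for all }u\in\mathcal H,\tag{9}$$
*where $\tau\log(2+\beta r)\to0$. Then $p(r)/\bar\Phi(\sqrt{2I})\to1$.*

Its proof needs two more lemmas. The first shows that under (9) no single direction is influential.

**Lemma 5** *If (9) holds with $\tau\le1/8$, then*
$$\nu\|\Sigma\|\le\tau\qquad\text{and}\qquad\beta\|\Lambda\|^2\le\beta\|\operatorname{Cov}_{\tilde P}(S\eta)\|\le\tau .$$

**Proof.** Restrict $S$ and $T$ to the range of $\Sigma$, and take adjoints of these restrictions. Put $\Sigma_0=(\Sigma^{-1}+2\nu)^{-1}$ and $\Pi_0=(\Sigma_0^{-1}+T^*T)^{-1}$. Up to a constant, minus twice the log-density of $(u,Z)$ under $\tilde P$ is
$$\langle u,\Sigma_0^{-1}u\rangle+|Z-Tu|^2-2\beta\|Su-\Lambda Z\|^2 .$$
Its gradient in $u$ vanishes at $v$, and $Sv=\Lambda Z$. Hence
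$$v=\Pi_0T^*Z,\qquad\Lambda=S\Pi_0T^*,\qquad\Pi:=\operatorname{Cov}_{\tilde P}(\eta)=(\Pi_0^{-1}-2\beta S^*S)^{-1}.$$

Let $|y|=1$, $u=\Pi_0T^*y$ and $t=|Tu|$. Then $2\nu\|u\|^2+t^2\le\langle u,\Pi_0^{-1}u\rangle\le t$. Thus $t\le1$ and $\nu\|u\|^2\le1/8$. By (9), $2\beta\|\Lambda\|^2\le\tau+1/8\le1/4$.

Next let $e$ be a unit eigenvector for the largest eigenvalue $\sigma_0$ of $\Sigma_0$, and put $u=\Pi_0e/\sigma_0$. Then $(S-\Lambda T)e=Su$ and
$$\|u\|^2/\sigma_0+|Tu|^2\le\langle u,\Pi_0^{-1}u\rangle\le\|u\|/\sigma_0 .$$
So $\|u\|\le1$ and $|Tu|^2\le1/(4\sigma_0)$. Since $Ke=\nu e$, (9) yields
$$2\nu=2\langle e,Ke\rangle\le\tfrac43\cdot2\beta\|Su\|^2\le\tfrac43\Big(\frac{\tau}{4\sigma_0}+\nu\Big).$$
This gives $\nu\sigma_0\le\tau/2$, and so $\nu\|\Sigma\|=\nu\sigma_0/(1-2\nu\sigma_0)\le\tau$.

Now (9) implies $2\beta S^*S\le\tau(T^*T+\Sigma^{-1})$. Consequently $\Pi^{-1}\ge(1-\tau)(T^*T+\Sigma^{-1})$ and $\beta S^*S\le\tau\Pi^{-1}$, that is, $\beta\|S\Pi S^*\|\le\tau$. Finally $\Lambda\Lambda^*\le S\Pi_0S^*\le S\Pi S^*$. $\square$

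**Lemma 6** *Let $W=\sum_j\{\alpha_j(g_j^2-1)+b_jg_j\}$ have variance $V>0$, and let $|\alpha_j|\le\tau$. Then*
$$\sup_t|P(W\le t\sqrt V)-\Phi(t)|\le C\tau/\sqrt V .$$

**Proof.** The logarithm of the characteristic function $\chi$ of $W$ is
$$\sum_j\Big\{-\tfrac12\log(1-2i\alpha_jt)-i\alpha_jt-\frac{b_j^2t^2}{2(1-2i\alpha_jt)}\Big\}.$$
For $|t|\le c/\tau$ it differs from $-Vt^2/2$ by at most $C\tau V|t|^3\le Vt^2/4$. So $|\chi(t)-e^{-Vt^2/2}|\le C\tau V|t|^3e^{-Vt^2/4}$ in this range, and Esseen's smoothing inequality gives the assertion. $\square$

We also record the conditional moments of $\ell$. Let $z_j$ be the eigenvalues of $2\beta\Lambda\Lambda^*$. Let $b_j$ be the coordinates of $\sqrt\beta(\Lambda T-S)u$ in a corresponding orthonormal basis of $\mathcal G$. Differentiating (2) in $\beta$ gives, under $\tilde P$,
$$\tilde E[\beta\|S\eta\|^2\mid u]=\sum_j\Big\{\frac{z_j}{2(1-z_j)}+\frac{b_j^2}{(1-z_j)^2}\Big\},$$
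$$\kappa(u):=\tilde E[\ell\mid u]=\sum_j\Big\{\frac12\Big(\frac{z_j}{1-z_j}+\log(1-z_j)\Big)+\frac{z_jb_j^2}{(1-z_j)^2}\Big\},$$
$$V(u):=\operatorname{Var}(\ell\mid u)=\sum_j\Big\{\frac{z_j^2}{2(1-z_j)^2}+\frac{2z_jb_j^2}{(1-z_j)^3}\Big\}.$$
The first term in the braces for $\kappa$ lies between $z_j^2/4$ and $z_j^2/(2(1-z_j))$. Taking expectations and using (5), we obtain
$$\tfrac14\sum_jz_j^2\le I\le\beta r\max_jz_j .\tag{10}$$

**Proof of Theorem 3.** By Theorem 1 only the lower bound has to be shown. Constants may now depend on the lower bound for $I$. Put
$$B=2+\beta r,\qquad\epsilon=(\tau\log B)^{1/2}.$$
Then $\epsilon\to0$, $\tau/\epsilon\to0$ and $e^{-\epsilon/\tau}=B^{-1/\epsilon}$. Lemma 5 gives $z_j\le2\tau$, so (10) implies $\tau\ge c/B$ and $\epsilon\ge cB^{-1/2}$. Also $\nu\le B$ and $I\le B$, because $I=\beta r-D-\nu$.

(i) *The prior.* Let
$$\mathcal S=\{u:\ \nu-\epsilon\le\nu\|u\|^2\le\nu,\ \ |\kappa(u)-I|\le\epsilon\sqrt I\}.$$
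The variable $U=\nu\|u\|^2$ is a weighted chi-square sum with mean $\nu$ and weights at most $\tau$. Hence $\operatorname{Var}U\le2\tau\nu\le B$.

If $\operatorname{sd}U\le\epsilon/11$, then (4) and Chebyshev's inequality give $P(\nu-\epsilon\le U\le\nu)\ge1/60-1/121$. Otherwise Lemma 6 and $\tau=o(\epsilon)$ give the lower bound $c\epsilon/\operatorname{sd}U$. In both cases the probability is at least $c/B$.

The function $\kappa(u)$ is a nonnegative constant plus a nonnegative quadratic form which is at most $3\tau\langle u,Ku\rangle$. In standardised coordinates the weights of this form are at most $3\tau^2$, and their sum is at most $I$. By Lemma 1 of Laurent and Massart (2000),
$$P\big(|\kappa(u)-I|>2\sqrt{3\tau^2Iy}+6\tau^2y\big)\le2e^{-y},\qquad y>0 .$$
For $y=\epsilon/\tau$ the threshold is $o(\epsilon\sqrt I)$ and the bound is $2B^{-1/\epsilon}$. Therefore, eventually,
$$P(u\in\mathcal S)\ge c/B.\tag{11}$$

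(ii) *The tail of $\ell$.* Let $x=I+2\epsilon$ and $u\in\mathcal S$. All estimates in this step are uniform in such $u$. We have $V(u)=2\kappa(u)(1+O(\tau))=2I(1+o(1))$, and
$$d:=\frac{x-\kappa(u)}{\sqrt{V(u)}}\to0 .$$
Given $u$, the vector $\xi$ has covariance $(1-2\beta\Lambda^*\Lambda)^{-1}$ under $\tilde P$. So $\ell-\kappa(u)$ has the form of Lemma 6 with $\alpha_j=z_j/(2(1-z_j))\le2\tau$. The function $l\mapsto e^{x-l}1\{l>x\}$ has total variation $2$.

Let $\varphi$ be the standard normal density and $M=\bar\Phi/\varphi$ the Mills ratio. Lemma 6 and a Gaussian integral give
$$P(\ell>x\mid u)=\tilde E[e^{-\ell};\ell>x\mid u]=e^{-x}\Big\{\varphi(d)\,M\big(d+\sqrt{V(u)}\big)+O(\tau/\sqrt I)\Big\}.$$
The function $tM(t)$ is continuous and positive on $(0,\infty)$ and tends to $1$ at infinity. Since $I$ is bounded away from zero, the right side equals
$$(1+o(1))\,e^{-I}\varphi(0)M(\sqrt{2I})=(1+o(1))\,\bar\Phi(\sqrt{2I}).\tag{12}$$

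(iii) *An arbitrary estimator.* Let $e(Z)$ be the unit vector in the direction of $\hat S(Z)-\Lambda Z$, or zero if this difference vanishes. Since $Su=\Lambda Z+S\eta$,
$$\|\hat S-Su\|^2\ge\|S\eta\|^2-\langle S\eta,e(Z)\rangle^2 .$$
Let $\mathcal B$ be the event $\beta\langle S\eta,e(Z)\rangle^2>\epsilon$. Suppose that $u\in\mathcal S$, that $\ell>x$ and that $\mathcal B$ does not occur. Then
$$\beta\|\hat S-Su\|^2\ge\ell+D+\nu\|u\|^2-\epsilon>x+D+\nu-2\epsilon=\beta r .$$
Under $\tilde P$ the vector $\eta$ is independent of $Z$. Lemma 5 therefore gives $\tilde P(\mathcal B)\le2e^{-\epsilon/(2\tau)}$, and
$$P(\mathcal B,\ \ell>x)\le2e^{-I}B^{-1/(2\epsilon)} .$$
By (11), $P(u\in\mathcal S)\,\bar\Phi(\sqrt{2I})\ge ce^{-I}B^{-3/2}$, and the preceding bound is negligible in comparison. Together with (12) this shows that
$$P\big(\|\hat S-Su\|^2>r\mid u\in\mathcal S\big)\ge(1-o(1))\,\bar\Phi(\sqrt{2I}),$$
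uniformly over all estimators. Since $\mathcal S$ lies in the unit ball, Theorem 3 follows. $\square$

It remains to verify (9) in the regression model. From now on constants depend on $k,s,\rho,w,\sigma$ and the constants in (A), and $n$ is large.

**Lemma 7** *Assume (A). There are constants $j_0,C_3,c_3>0$ such that the following holds for all integers $j$ with $j_0\le j\le\sqrt n/(2s)$.*

*(a) There is a linear map $\Lambda_j$ of rank at most $sj$ with $\|\Lambda_j\|^2\le C_3j^{2k}/n$ and $\|\Lambda_jT-S\|^2\le C_3j^{-2(s-k)}$.*

*(b) Every linear map $\Lambda$ with $\|\Lambda T-S\|^2\le c_3j^{-2(s-k)}$ has at least $c_3j$ singular values whose squares are at least $c_3j^{2k}/n$.*

**Proof.** (a) Divide $[0,1]$ into $j$ equal cells. On each cell fit a polynomial of degree less than $s$ by least squares with weights $\sigma^{-2}(X_i)$. Let $\Lambda_j$ return the $k$-th derivative of the fit.

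Split a cell $\Delta$ into $2s$ equal parts, each of which contains at least $cn/j$ design points. Take one point from every second part, apply Lagrange interpolation, and average over the choice of the points. For polynomials $\pi$ of degree less than $s$ this gives $\sup_\Delta\pi^2\le C(j/n)\sum_{X_i\in\Delta}\pi(X_i)^2$. Hence
$$\int_\Delta(\pi^{(k)})^2\le Cj^{2k}n^{-1}\sum_{X_i\in\Delta}\pi(X_i)^2,$$
which proves the bound for $\|\Lambda_j\|$.

The fit reproduces the piecewise Taylor polynomial of $m$. On each cell the remainder $f$ satisfies
$$\sup_\Delta f^2\le Cj^{1-2s}\int_\Delta(m^{(s)})^2,\qquad\int_\Delta(f^{(k)})^2\le Cj^{-2(s-k)}\int_\Delta(m^{(s)})^2 .$$
Each cell contains at most $Cn/j$ design points, so $\sum_if(X_i)^2\le Cnj^{-2s}\int(m^{(s)})^2$. The bound for $\|\Lambda_jT-S\|$ follows.

(b) Take $cj$ disjoint translates of a smooth bump function of width $1/j$, placed in an interval on which $w$ is bounded away from zero. On their span
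$$\|Su\|^2\ge cj^{-2(s-k)}\|u\|^2\qquad\text{and}\qquad\|Su\|^2\ge c(j^{2k}/n)|Tu|^2 .$$
For small $c_3$ the first inequality gives $\|\Lambda Tu\|\ge\|Su\|/2$ on the span. In particular $T$ is injective there. The second inequality and the max-min principle give the assertion. $\square$

We complete the proof of Theorem 2 in three steps. Note that $nh^{2s+1}=1$, and that every fixed multiple of $1/h$ is eventually in the range of Lemma 7. Let $0<I=I(r)\le1/h$.

(i) *The sizes of $r$ and $\mu=\nu/\beta$.* In the definition of $I(r)$ insert $\Lambda_j$ with $j=\lceil1/h\rceil$ and the value $n/(4C_3j^{2k})$ for $\beta$. Both $D$ and $\|K\|$ are then at most $C/h$. This gives
$$I(r)\ge ch^{-2(s-k)-1}r-C/h,\qquad\text{so}\qquad r\le Ch^{2(s-k)}.\tag{13}$$
In particular $r<\|S\|^2$, and Lemma 4 applies.

For the optimal triple, $D+\nu\le\beta r$. Hence $\operatorname{tr}\Lambda^*\Lambda\le r$ and $\|\Lambda T-S\|^2\le\mu\le r$. Let $L$ be a large constant and $j=\lceil L/h\rceil$. If $\mu\le c_3j^{-2(s-k)}$, Lemma 7(b) would give $\operatorname{tr}\Lambda^*\Lambda\ge c_3^2L^{2k+1}h^{2(s-k)}$, which contradicts (13) for large $L$. Therefore
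$$ch^{2(s-k)}\le\mu\le Ch^{2(s-k)}.\tag{14}$$

(ii) *The sizes of $\beta$ and $\tau$.* By (14), Lemma 7(b) applies with $j$ a small multiple of $1/h$. The left inequality in (10) gives $I\ge ch^{-1}(\beta h^{-2k}/n)^2$, that is,
$$\beta\le C\sqrt I\,nh^{2k+1/2}.\tag{15}$$
Next take for $j$ a large multiple of $1/h$, so that $4C_3j^{-2(s-k)}\le\mu$. By Lemma 7(a),
$$\|Su\|^2\le2C_3(j^{2k}/n)|Tu|^2+(\mu/2)\|u\|^2 .$$
So (9) holds with
$$\tau=C\beta h^{-2k}/n\le C\sqrt{Ih}.$$
Moreover $\beta r\le C/h$ by (13) and (15). For $I\le x_n$ it follows that
$$\tau\log(2+\beta r)\le C\sqrt{x_nh}\,\log n\to0 .$$

Theorem 3, applied along arbitrary sequences of bounds $r$, gives uniform convergence of the ratio on $\{I_0\le I(r)\le\max(x_n,I_0)\}$ for each fixed $I_0>0$. If $0<I(r)<I_0$, continuity of $I$ and (13) provide $r_0>r$ with $I(r_0)=I_0$. Then
$$(1-o(1))\,\bar\Phi(\sqrt{2I_0})\le p(r_0)\le p(r)\le\bar\Phi(\sqrt{2I(r)})\le1/2 .$$
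Letting $I_0\to0$ proves the first assertion of Theorem 2.

(iii) *The order of $I$.* For $0<I\le x_n$ we have $\tau\le1/8$. Lemma 5, the right inequality in (10) and (13) give
$$I\le2\tau\beta r\le C\beta^2h^{-4k-1}/n^2 .$$
So (15) also holds in the reverse direction, with a different constant. By the definition of $I$, the optimal $\beta$ is a subgradient of $I$ at $r$. The derivative of $\sqrt I$ therefore lies, almost everywhere in this range, between two positive multiples of $nh^{2k+1/2}$. Integration from $R$, where $I$ vanishes, proves the second assertion. $\square$

### Proof of Corollary 2

Put $x=z_{\delta_n}^2/2$, which is bounded away from zero and is $o(1/(h\log^2n))$. The upper bound for $q(\delta_n)$ was shown in the proof of Corollary 1.

Fix a small $\epsilon>0$ and let $R<r<\bar q(x-\epsilon)$. Then $0<I(r)\le x-\epsilon$. The Mills ratio is decreasing, so Theorem 2 gives
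$$p(r)\ge(1-o(1))\,\bar\Phi\big(\sqrt{2(x-\epsilon)}\big)\ge(1-o(1))\,e^{\epsilon}\delta_n>\delta_n$$
for large $n$. Hence $q(\delta_n)\ge\bar q(x-\epsilon)$, and we may let $\epsilon$ tend to zero slowly.

In this range $\bar q$ is the inverse function of $I$. The last assertion therefore follows from the second assertion of Theorem 2. $\square$
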